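# Asymptotically Exact Reachability Analysis Using Dissipation Inequalities for Polynomial Systems with Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract —** Dissipation inequalities with integral quadratic constraints (IQCs) give outer bounds on finite-horizon reachable sets. We show that a bound built from one IQC multiplier can be too large by an arbitrary factor, however the multiplier and storage function are chosen. We remove this conservatism by letting the storage function depend nonlinearly on the accumulated IQC integrals. This gives a hierarchy of semidefinite programs, indexed by a filter order $N$ and a Sum-of-Squares degree.

The hierarchy is asymptotically exact for polynomial systems with bounded trajectories that are affine in the $\mathcal L_2$ disturbance and the perturbation output, provided that this output neither feeds through to the perturbation input nor multiplies a time-varying parameter. The perturbation may have any number of norm-bounded blocks, either nonlinear or linear time-invariant (LTI) and possibly repeated. As the degree grows, the bounds converge to those of a set within Hausdorff distance $O(N^{-1/2})$ of the true reachable set. The distance is $O(N^{-1})$ if the inputs of the LTI blocks depend only on time and state. In the worst case over a class of systems with bounded input energy, no choice of filter improves the exponent $1/2$.

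## 1 Introduction

The forward reachable set (FRS) of an uncertain system consists of the states that it can occupy at the end of a given horizon. An outer bound on this set certifies safety when it misses the unsafe states. When it does not, one would like to know whether the system is unsafe or the bound is loose, and whether more computation would settle the matter.

Yin, Packard, Arcak and Seiler [1] brought IQCs [2] into nonlinear reachability analysis. Their Theorems 2 and 3 bound the FRS under $\mathcal L_2$ disturbances, uncertain parameters and perturbations such as unmodeled dynamics. The conditions are only sufficient, and accuracy can be lost in three places. The IQCs admit signals that no perturbation generates. All the IQCs are then merged into one by a constant multiplier. Finally, Sum-of-Squares (SOS) constraints replace inequalities on unbounded sets.

This paper controls all three losses. We make the Gram matrix of the filtered signals part of the state, so that every IQC becomes a state constraint. We prove a converse theorem for storage functions on this larger space. We then show that a signal pair satisfying the IQCs of order $N$ is close, in a weak norm, to an input-output pair of an actual perturbation.

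There are several related lines of work. IQCs with terminal costs [3, 4, 5] improve the use of soft IQCs on finite horizons. The dissipation approach has been extended to backward reachability [6], peak-to-peak analysis [7] and polynomial constraints [8]. These results are sufficient conditions. The closest exact result is due to Rousse, Garoche and Henrion [9]. They treat the integral of one IQC as a state, an idea that we adopt, and under additional assumptions they characterize the reachable set of an *LTI plant* subject to that IQC. Their set is the one allowed by the IQC, rather than the one generated by a class of perturbations. For polynomial plants, convergent hierarchies are known when the inputs are constrained pointwise to compact sets [10, 11]. Such constraints do not describe unmodeled dynamics. To our knowledge, no earlier SOS hierarchy has been shown to recover the true FRS of a nonlinear system with norm-bounded LTI perturbations.

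Our converse theorem follows the pattern of converse barrier theorems [12, 13], and it compactifies unbounded inputs as is done in optimal control [14]. Exact conditions for a contractive LTI system to map one signal to another come from model validation [15, 16]. In continuous time they are infinite-dimensional. We derive a finite-order version with an error bound, using the "lurking isometry" argument of interpolation theory [17].

The main contributions are:

1. A reachability theorem that includes the hard and soft IQC theorems of [1] for open local regions, and an example where those theorems lose an arbitrary factor (Theorem 1, Proposition 2).
2. An SOS hierarchy that is lossless for a given family of IQCs, up to vanishing constraint violations, for input-affine polynomial systems whose IQC-constrained trajectories are bounded (Theorem 2).
3. Convergence to the true FRS at rate $N^{-1/2}$, under the structural assumptions given in the abstract, with a matching worst-case lower bound for all filters (Theorem 3, Proposition 3).

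Section 2 treats general IQCs, and Section 3 treats norm-bounded perturbations. Section 4 contains the examples that give the two lower bounds. Section 5 concludes.

### 1.1 Notation

The Euclidean and Frobenius norms are written $|\cdot|$. The $\mathcal L_2$ norm on the interval in use, and the norm it induces, are written $\|\cdot\|$. The Hausdorff distance is $d_H$, and $\mathbb{RH}_\infty$ is the set of proper stable real-rational transfer matrices.

For a set $\mathcal S$ described by polynomial constraints $g_i\ge0$ and $h_j=0$, let $\mathcal Q_d(\mathcal S)$ consist of the polynomials $\sigma_0+\sum\sigma_ig_i+\sum p_jh_j$, where the $\sigma_i$ are SOS and every term has degree at most $2d$. We use Putinar's theorem [19]: if the description includes ball or sphere constraints that together bound all the variables, then every polynomial that is positive on $\mathcal S$ lies in $\mathcal Q_d(\mathcal S)$ for large $d$.

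## 2 Robust Reachability Analysis with Accumulated IQCs

Consider the interconnection

$$
\dot x=f(t,x,l,w,\delta),\qquad v=r(t,x,l,w,\delta),\qquad l=\Delta(v), \tag{1}
$$

where $f,r$ are continuous and $\Delta$ belongs to a class $\mathbf\Delta$ of bounded causal operators. The initial state, the measurable parameter $\delta$ and the disturbance $w$ satisfy

$$
x(0)\in\mathcal X_0,\qquad \delta(t)\in\mathcal D,\qquad \int_0^t|w|^2\le R^2h(t). \tag{2}
$$

Here $h$ is a polynomial, nondecreasing on $[0,T]$, with $h(0)=0$ and $h(T)=1$.

**Definition 1.** A *trajectory* is a solution of (1)–(2), for some $\Delta\in\mathbf\Delta$, on an interval $[0,t_1]\subseteq[0,T]$, with $v,l\in\mathcal L_2$. The set $\mathrm{FRS}$, assumed nonempty, consists of the endpoints $x(T)$ of trajectories on $[0,T]$.

Let $\Psi$ be a stable filter with $x_\psi(0)=0$ and

$$
\dot x_\psi=A_\psi x_\psi+B_{\psi1}v+B_{\psi2}l,\qquad z=C_\psi x_\psi+D_{\psi1}v+D_{\psi2}l .
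$$

A pair $(M,Y)$ of symmetric matrices is *valid* if, for all $\Delta\in\mathbf\Delta$, $v\in\mathcal L_2$, $l=\Delta(v)$ and $t\le T$,

$$
\int_0^tz^\top Mz+x_\psi(t)^\top Yx_\psi(t)\ge0. \tag{3}
$$

Hard IQCs have $Y=0$. The soft IQCs of [1, Theorem 3] give valid pairs with $Y=Y_{22}$, by [1, Lemma 1], which is taken from [3]. Fix a nonempty family $\mathcal M$ of valid pairs.

We add the states $Z=\int_0^tzz^\top$, $e_w=\int_0^t|w|^2$ and $e_l=\int_0^t|l|^2$. With $y=(t,x,x_\psi,Z,e_w,e_l)$ and $u=(l,w)$, the augmented system is

$$
\dot y=F(y,u,\delta):=\big(1,\ f,\ A_\psi x_\psi+B_{\psi1}r+B_{\psi2}l,\ zz^\top,\ |w|^2,\ |l|^2\big). \tag{4}
$$

It starts in $\mathcal A:=\{0\}\times\mathcal X_0\times\{0\}$. Along every trajectory, $y$ stays in the closed set

$$
K_0:=\{y:\ 0\le t\le T,\ \ e_w\le R^2h(t),\ \ \operatorname{tr}(MZ)+x_\psi^\top Yx_\psi\ge0\ \ \forall (M,Y)\in\mathcal M\}.
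$$

As in [1], we seek an outer bound $\{x:q(x)\le\alpha\}$ for a given shape function $q$.

**Theorem 1.** Let $\mathcal Y\supset\mathcal A$ be open. Suppose that a $\mathcal C^1$ function $V$ satisfies

$$
\begin{aligned}
&\nabla V\cdot F\le0 &&\text{for } y\in K_0\cap\mathcal Y,\ \text{all } u,\ \delta\in\mathcal D,\\
&V\le0 &&\text{on }\mathcal A,\\
&V>0&&\text{on }K_0\cap\partial\mathcal Y,\\
&V\le0\ \Rightarrow\ q(x)\le\alpha&&\text{on }K_0\cap\mathcal Y\cap\{t=T\}.
\end{aligned}\tag{5}
$$

Then $q\le\alpha$ on $\mathrm{FRS}$.

*Proof.* Along a trajectory, $V$ is nonincreasing while $y\in\mathcal Y$. At a first exit time we would have $y\in K_0\cap\partial\mathcal Y$ and $V\le0$, which is excluded. Hence $y(T)\in K_0\cap\mathcal Y$ and $V(y(T))\le0$, and the last condition applies. ∎

For comparison, Theorems 2 and 3 of [1] ask for one valid pair $(M,Y)$, a region $\mathcal X_l$ and a function $V_0(t,x,x_\psi)$ such that, with $\mathcal V=V_0-x_\psi^\top Yx_\psi$,

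$$
\begin{aligned}
&\dot V_0+z^\top Mz\le|w|^2\ \text{ whenever }x\in\mathcal X_l, && V_0(0,x,0)\le0\ \text{ on }\mathcal X_0,\\
&\mathcal V\le R^2h(t)\ \Rightarrow\ x\in\mathcal X_l, && \mathcal V|_{t=T}\le R^2\ \Rightarrow\ q(x)\le\alpha.
\end{aligned}\tag{6}
$$

For open $\mathcal X_l$, these imply (5) with $\mathcal Y=\{x\in\mathcal X_l\}$ and $V=V_0+\operatorname{tr}(MZ)-e_w$, because $V\ge\mathcal V-R^2h(t)$ on $K_0$. Thus [1] corresponds to storage functions that are affine in the new states.

### 2.1 SOS formulation and converse theorem

**Assumption 1.** The functions $f,r,q$ are polynomials, and $f,r$ are affine in $u=(l,w)$. The nonempty sets $\mathcal X_0$ and $\mathcal D$ are each described by finitely many polynomial constraints, including a ball constraint.

Then $F$ has degree at most two in $u$, so $F^h(y,u_0,u,\delta):=u_0^2F(y,u/u_0,\delta)$ is a polynomial. Let $\mathcal U=\{u_0^2+|u|^2=1\}$. The points with $u_0\neq0$ are dense in $\mathcal U$, so an inequality for $F^h$ on this compact set covers all inputs.

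Fix a radius $\varrho$ with $|y|<\varrho$ on $\mathcal A$, and a dense sequence in $\mathcal M$. Let $K=K_0\cap\{|y|\le\varrho\}$. Define $K_d$ in the same way, keeping only the first $d$ pairs of the sequence. The sets $K_d$ are compact and decrease to $K$. Consider

$$
\begin{aligned}
\alpha_d:=\inf_{\alpha,\ \deg V\le2d}\ &\alpha\\
\text{s.t.}\quad &-\nabla V\cdot F^h\in\mathcal Q_d(K_d\times\mathcal U\times\mathcal D),\\
&-V|_{\mathcal A}\in\mathcal Q_d(\mathcal X_0),\\
&V-1\in\mathcal Q_d(K_d\cap\{|y|^2=\varrho^2\}),\\
&V-q+\alpha\in\mathcal Q_d(K_d\cap\{t=T\}).
\end{aligned}\tag{7}
$$

This is a single semidefinite program, and it needs no bisection. Every feasible point satisfies (5) with $\mathcal Y=\{|y|<\varrho\}$, so every finite $\alpha_d$ is a valid bound. The values $\alpha_d$ are nonincreasing in $d$. The next definition identifies their limit.

**Definition 2.** An *$\varepsilon$-solution* is a solution of (4) on some interval $[0,t_1]$, with $y(0)\in\mathcal A$, $u\in\mathcal L_2$ and $\delta(t)\in\mathcal D$, that stays within distance $\varepsilon$ of $K_0$. The set $\mathrm{FRS}^+$ consists of the limits of endpoints $x_j(t_j)$ of $\varepsilon_j$-solutions on $[0,t_j]$, where $\varepsilon_j\to0$ and $t_j\to T$.

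Trajectories give $0$-solutions, so $\mathrm{FRS}\subseteq\mathrm{FRS}^+$.

**Theorem 2.** Let Assumption 1 hold. Suppose that, for some $\varepsilon_0>0$, all $\varepsilon_0$-solutions satisfy $|y|\le\varrho_0$. Then for every $\varrho>\varrho_0$,

$$
\lim_{d\to\infty}\alpha_d=\alpha^+:=\sup_{\mathrm{FRS}^+}q .
$$

*Proof.* Let $\pi$ be the projection onto the ball $\{|y|\le\varrho+1\}$, and set

$$
\hat F(y,u,\delta)=\frac{F(\pi y,u,\delta)}{1+|u|^2}.
$$

This field is bounded by some $B$ and is $\Lambda$-Lipschitz in $y$, uniformly in $u$ and $\delta\in\mathcal D$. The linear function $\theta(y)=t+e_w+e_l$ vanishes on $\mathcal A$ and satisfies $\nabla\theta\cdot\hat F\equiv1$.

*Step 1: $\alpha_d\ge\alpha^+$.* Let $(V,\alpha)$ be feasible, so that $\nabla V\cdot\hat F\le0$ on $K$. For small $\varepsilon$, an $\varepsilon$-solution stays within $\varepsilon$ of $K$. Along it, $\dot V\le C\varepsilon(1+|u|^2)=C\varepsilon\dot\theta$, with $C$ independent of $\varepsilon$. Since $\theta$ is bounded, every limit $y$ of endpoints as in Definition 2 satisfies $V(y)\le0$. It also lies in $K\cap\{t=T\}$, so $q(x)\le\alpha$.

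*Step 2: a Lipschitz storage function.* Define

$$
W(y)=\inf\int_0^{s_1}\big(|\nu(s)|+\operatorname{dist}(\gamma(s),K)\big)\,ds .
$$

The infimum is over $s_1\ge0$ and paths $\gamma'=\hat F(\gamma,u,\delta)+\nu$ from $\mathcal A$ to $y$, with $u,\delta$ piecewise constant and $\nu$ bounded and measurable. Then $W\ge0$, and $W=0$ on $\mathcal A$.

Appending a straight segment from $y$ to $y'$, traversed in time $s$, costs at most $|y-y'|+O(s)$. Hence $W$ is finite and $1$-Lipschitz. Appending a short arc with $\nu=0$ and constant inputs shows that, wherever $W$ is differentiable,

$$
\nabla W(y)\cdot\hat F(y,u,\delta)\le\operatorname{dist}(y,K)\qquad\text{for all }u\text{ and }\delta\in\mathcal D. \tag{8}
$$

*Step 3: the zeros of $W$.* Suppose $W(y)=0$, and take paths $\gamma_j$ ending at $y$ with costs $c_j\to0$. Their durations are at most $\theta(y)+\sqrt3c_j$, because $\nabla\theta\cdot\hat F=1$.

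Let $\bar\gamma_j$ have the same initial point and inputs as $\gamma_j$, but $\nu=0$. Gronwall's inequality gives $\sup|\gamma_j-\bar\gamma_j|\to0$. So $\phi_j=\operatorname{dist}(\bar\gamma_j,K)$ satisfies $\int\phi_j\to0$. Since $\phi_j$ is $B$-Lipschitz and $\phi_j(0)=0$, we have $\max\phi_j^2\le2B\int\phi_j\to0$.

For large $j$, the projection $\pi$ is therefore inactive along $\bar\gamma_j$. The time change $dt=ds/(1+|u|^2)$ turns $\bar\gamma_j$ into an $\varepsilon_j$-solution, with $\varepsilon_j\to0$ and endpoint tending to $y$. Thus $|y|\le\varrho_0$. If also $t=T$, then $x\in\mathrm{FRS}^+$.

*Step 4: a polynomial certificate.* Fix $\alpha>\alpha^+$. By Step 3, $W$ is positive on the compact sets $K\cap\{|y|=\varrho\}$ and $K\cap\{t=T,\ q\ge\alpha\}$. Since $W\ge0$, there is $\lambda>0$ with

$$
\lambda W>1\ \text{ on }K\cap\{|y|=\varrho\},\qquad \lambda W>q-\alpha\ \text{ on }K\cap\{t=T\}. \tag{9}
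$$

Let $W_\beta$ be a mollification of $W$ with radius $\beta$. Then $|W_\beta-W|\le\beta$, and (8) gives $\nabla W_\beta\cdot\hat F\le(1+\Lambda)\beta$ on $K$. The function

$$
V_\beta=\lambda\big(W_\beta-(2+\Lambda)\beta\theta-2\beta\big)
$$

satisfies $\nabla V_\beta\cdot\hat F\le-\lambda\beta$ on $K$ and $V_\beta\le-\lambda\beta$ on $\mathcal A$. For small $\beta$ it also satisfies (9) in place of $\lambda W$.

Choose a polynomial $V$ close to $V_\beta$ in $\mathcal C^1$ on the ball. Since $\hat F$ is bounded, the four polynomials in (7) are then strictly positive on their sets, with $K$ in place of $K_d$. By compactness they remain so with $K_d$ for large $d$. Putinar's theorem shows that $(V,\alpha)$ is feasible for large $d$. ∎

Taking $q=-|x-a|^2$ recovers the distance from any point $a$ to $\mathrm{FRS}^+$. So the hierarchy determines this set, even when it is not convex. In the following case, the vanishing violations in Definition 2 have no effect.

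**Proposition 1.** In addition to the hypotheses of Theorem 2, suppose that $r$ depends only on $(t,x)$, that $f$ is jointly affine in $(l,w,\delta)$, that $\mathcal D$ is convex, and that $D_{\psi2}^\top MD_{\psi2}\preceq0$ for all $(M,Y)\in\mathcal M$. Then $\mathrm{FRS}^+$ is the set of endpoints $x(T)$ of $0$-solutions.

*Proof.* Take a sequence as in Definition 2. Its inputs are bounded in $\mathcal L_2$, so $(x,x_\psi)$ is uniformly $\tfrac12$-Hölder. Along a subsequence, on each $[0,t]$ with $t<T$, the inputs converge weakly and $(x,x_\psi)$ converges uniformly.

The limit solves the equations for $(x,x_\psi)$, and $\delta(t)\in\mathcal D$ almost everywhere by convexity. The energy of $w$ is weakly lower semicontinuous, and $\int z^\top Mz$ is weakly upper semicontinuous because it is concave in $l$. Hence the limit satisfies (2) and (3) for $t<T$, and by continuity for $t=T$. The Hölder bound gives $x(T)=\lim x_j(t_j)$. ∎

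## 3 Robust Reachability Analysis with Unmodeled Dynamics

We now compare $\mathrm{FRS}^+$ with the true reachable set. Let $\mathbf\Delta$ consist of all block-diagonal operators of a fixed structure, in which each block has one of two types.

- An *LTI block* is $I_k\otimes\Delta_0$, where $\Delta_0\in\mathbb{RH}_\infty$ has a fixed size and $\|\Delta_0\|_\infty\le1$.
- A *nonlinear block* is any causal operator with $\int_0^t|l|^2\le\int_0^t|v|^2$ for all $t$.

After scaling, these include Examples 1 and 2 of [1]. The constant real parameters of [1, Example 3] are covered by appending them to $x$ with zero derivative.

**Assumption 2.** The map $r$ does not depend on $l$, and $f=f_0(t,x,w,\delta)+f_l(t,x)\,l$. There is $\bar x$ such that every trajectory satisfies $|x(t)|\le\bar x$.

The boundedness is required only of true trajectories.

For $m>0$, let $S$ be the causal operator with the all-pass transfer function

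$$
b(s)=\frac{m-s}{m+s}.
$$

Arrange the input and output of an LTI block as matrices with $k$ columns, so that $l=\Delta_0v$. Define the block matrix

$$
Q_N(t)=\Big[\int_0^t(S^iv)^\top(S^jv)-(S^il)^\top(S^jl)\Big]_{i,j=0}^N .
$$

For any vectors $a_i\in\mathbb R^k$ we have $\sum S^il\,a_i=\Delta_0\sum S^iv\,a_i$. Therefore $Q_N(t)\succeq0$, which is a family of hard IQCs.

Let $(\Psi_N,\mathcal M_N)$ collect these IQCs for the LTI blocks and the IQCs $\int_0^t(|v|^2-|l|^2)\ge0$ for the nonlinear blocks. For a scalar LTI block this is, up to a change of basis, the family in [1, Example 1]. We take

$$
N=4n,\qquad m=\frac{N}{8T}, \tag{10}
$$

with $n$ a positive integer, and write $\mathrm{FRS}_N^+$ and $\alpha_{N,d}$ for the resulting set and bounds.

The next four lemmas concern signals on $[0,t_1]$ with $t_1\le T$. The first shows that the error of interpolation is controlled by $S^nv$.

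**Lemma 1.** If $Q_n(t_1)\succeq-\varepsilon I$, then there is $\Delta_0\in\mathbb{RH}_\infty$ with $\|\Delta_0\|_\infty\le1$ and

$$
\|l-\Delta_0v\|\le3\gamma,\qquad \gamma:=\big(\|S^nv\|^2+k\varepsilon\big)^{1/2}.
$$

*Proof.* A realization of $S$ is $\dot\kappa=-m\kappa+\sqrt{2m}\,a$, $Sa=\sqrt{2m}\,\kappa-a$, $\kappa(0)=0$. Write $\kappa(a)$ for its state at time $t_1$. Differentiating the product of two states gives

$$
\int_0^{t_1}a^\top a'-\int_0^{t_1}(Sa)^\top(Sa')=\kappa(a)^\top\kappa(a'). \tag{11}
$$

Put $c_i=\kappa(S^iv)$ and $d_i=\kappa(S^il)$. Telescoping (11) gives $\sum_{i\ge n}|c_i|^2\le\gamma^2$.

Factor $Q_n(t_1)+\varepsilon I=[\xi_i^\top\xi_j]_{i,j=0}^n$. The trace of the last diagonal block gives $|\xi_n|^2+\|S^nl\|^2=\gamma^2$. By (11),

$$
\xi_{i+1}^\top\xi_{j+1}+c_i^\top c_j=\xi_i^\top\xi_j+d_i^\top d_j,\qquad0\le i,j<n .
$$

Two families of vectors with equal Gram matrices are related by a partial isometry. So there is a real contraction $U$ with

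$$
\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}\begin{bmatrix}\xi_{i+1}\\c_i\end{bmatrix}=\begin{bmatrix}\xi_i\\d_i\end{bmatrix},\qquad0\le i<n. \tag{12}
$$

Its transfer function

$$
\Theta(\zeta)=U_{22}+\zeta U_{21}(I-\zeta U_{11})^{-1}U_{12}=\sum_{j\ge0}\Theta_j\zeta^j
$$

is rational and contractive on the open unit disc. It therefore has no pole in the closed disc, and the $\Theta_j$ decay exponentially. Hence $\Delta_0:=\Theta\circ b$ lies in the unit ball of $\mathbb{RH}_\infty$ and acts as $\sum\Theta_jS^j$.

Let $\rho=l-\Delta_0v$. Iterating (12) gives

$$
d_i=\sum_{j<n-i}\Theta_jc_{i+j}+U_{21}U_{11}^{n-1-i}\xi_n ,
$$

and so

$$
\kappa(S^i\rho)=U_{21}U_{11}^{n-1-i}\xi_n-\sum_{j\ge n-i}\Theta_jc_{i+j},\qquad0\le i<n .
$$

As a sequence in $i$, the first term has $\ell_2$ norm at most $|\xi_n|\le\gamma$, since $U_{11}^\top U_{11}+U_{21}^\top U_{21}\preceq I$. The second is a convolution with contractive symbol applied to $(c_i)_{i\ge n}$, so its norm is also at most $\gamma$. Finally, $\|S^n\rho\|\le\|S^nl\|+\|S^nv\|\le2\gamma$. By (11),

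$$
\|\rho\|^2=\sum_{i<n}|\kappa(S^i\rho)|^2+\|S^n\rho\|^2\le8\gamma^2 .\qquad∎
$$

The term $S^nv$ need not be small, because $v$ may contain high frequencies. It becomes small after integration. Let $(Ja)(t)=\int_0^ta$.

**Lemma 2.** If $n\ge2mT$, then $\|S^nJ\|\le1/m$.

*Proof.* The operator $S^nJ$ has transfer function $H=b^n/s$. Using $b'=-2m/(m+s)^2$ and $b=(m^2-s^2)/(m+s)^2$, we obtain

$$
H=\frac m{2n}\Big(-H'-\frac Hs\Big)-\frac{s\,b^{n-1}}{(m+s)^2}.
$$

The function $-H'$ corresponds to multiplying the impulse response by $t$. Its operator is thus the commutator of multiplication by $t-T/2$ with $S^nJ$, and has norm at most $T\|S^nJ\|$. The operator of $H/s$ satisfies the same bound, since $\|J\|\le T$. The last term has $\mathcal H_\infty$ norm $1/(2m)$. Hence

$$
\|S^nJ\|\le\frac{mT}n\|S^nJ\|+\frac1{2m},
$$

and $mT/n\le1/2$ gives the claim. ∎

Let $E=(I-S)/2$. This is the high-pass filter $s/(s+m)$, and $\|E\|\le1$. From now on, $C_N$ denotes constants that may depend on $N$ but not on $\varepsilon$ or on the signals.

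**Lemma 3.** Under (10), if $Q_N(t_1)\succeq-\varepsilon I$, then there is $\Delta_0\in\mathbb{RH}_\infty$ with $\|\Delta_0\|_\infty\le1$ and

$$
\max_{t\le t_1}|J(l-\Delta_0v)(t)|\le\frac{24}{\sqrt m}\|Ev\|+C_N\sqrt\varepsilon .
$$

*Proof.* Let $\eta=\|Ev\|+C_N\sqrt\varepsilon$, with $C_N$ large enough for the estimates below. Since $E$ is a polynomial of degree one in $S$, the hypothesis gives $\|El\|\le\eta$.

The identity $J=(J+mJ^2)E$ and Lemma 2 give, for every signal $a$,

$$
\|S^{2n}Ja\|\le\frac2m\|Ea\|. \tag{13}
$$

Since $J(I-S)=(I+S)/m$, the operator

$$
P:=(I-S^{2n})J=\frac1m(I+S)(I+S+\dots+S^{2n-1})
$$

is a polynomial of degree $2n$ in $S$. So the matrix $Q_{2n}$ of the pair $(Pv,Pl)$ has the form $\Gamma^\top Q_N\Gamma$ for a fixed $\Gamma$, and it is bounded below by $-C_N\varepsilon I$. Also $\|S^{2n}Pv\|\le4\|Ev\|/m$ by (13).

Apply Lemma 1, with order $2n$, to $(Pv,Pl)$. It gives $\Delta_0$ such that $\rho=l-\Delta_0v$ satisfies $\|P\rho\|\le12\eta/m$. We have $\|E\rho\|\le2\eta$, so (13) gives

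$$
\|J\rho\|\le\|P\rho\|+\|S^{2n}J\rho\|\le\frac{16\eta}m .
$$

Next, $\rho=E\rho+mEJ\rho$ gives $\|\rho\|\le18\eta$. Therefore $|J\rho(t)|^2\le2\|J\rho\|\,\|\rho\|\le576\eta^2/m$. ∎

For nonlinear blocks we use an explicit approximate form of Lance's interpolation theorem [18].

**Lemma 4.** Let $\varepsilon>0$. If $\int_0^t(|v|^2-|l|^2)\ge-\varepsilon$ for all $t\le t_1$, then there is a causal *linear* contraction $\Delta_0$ with $\|l-\Delta_0v\|\le\sqrt{2\varepsilon}$.

*Proof.* Extend $v,l$ by zero, and let $\sigma(t)=\big(2\varepsilon+\int_0^t(|v|^2-|l|^2)\big)^{1/2}\ge\sqrt\varepsilon$. The linear system

$$
\dot\zeta=-\frac{|v|^2+|l|^2}{2\sigma^2}\,\zeta+\frac{v^\top\tilde v}\sigma,\qquad\tilde l=\frac{l}{\sigma}\,\zeta
$$

satisfies

$$
\frac d{dt}\zeta^2+|\tilde l|^2-|\tilde v|^2=-|\tilde v-\zeta v/\sigma|^2\le0 .
$$

So its map $\Delta_0:\tilde v\mapsto\tilde l$ from zero initial state is a contraction. One solution is $(\zeta,\tilde v,\tilde l)=(\sigma,v,l)$. Thus $l-\Delta_0v$ is the free response from $\sigma(0)=\sqrt{2\varepsilon}$, and its norm is at most $\sqrt{2\varepsilon}$. ∎

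We can now state the main result.

**Theorem 3.** Let $\mathbf\Delta$ be as above, let Assumptions 1 and 2 hold, and choose the filter by (10). There are constants $N_0$ and $C$ such that, for $N\ge N_0$, the hypothesis of Theorem 2 holds and

$$
\mathrm{FRS}\subseteq\mathrm{FRS}_N^+,\qquad d_H(\mathrm{FRS}_N^+,\mathrm{FRS})\le CN^{-1/2}.
$$

Consequently, for every polynomial $q$ there is $C_q$, independent of $N$, such that for all sufficiently large $\varrho$ (depending on $N$),

$$
0\le\lim_{d\to\infty}\alpha_{N,d}-\sup_{\mathrm{FRS}}q\le C_qN^{-1/2}.
$$

If the inputs of the LTI blocks depend only on $(t,x)$, both bounds hold with $N^{-1}$ in place of $N^{-1/2}$.

*Proof.* Fix $N$, and let $\varepsilon>0$ be small, depending on $N$. Consider an $\varepsilon$-solution on $[0,t_1]$ along which $|x|\le\bar x+1$. We have $t_1\le T+\varepsilon$; put $t_2=\min(t_1,T)$. Constants denoted by $C$ are independent of $N$, $\varepsilon$ and the solution.

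*Step 1: a priori bounds.* Closeness to $K_0$ gives $\|w\|^2\le R^2+\varepsilon$, and hence $\|v\|\le C$. It also gives $\|l\|^2\le\|v\|^2+C_N\varepsilon\le C$. Thus $\|\dot x\|\le C$. In particular, $x$ is uniformly $\tfrac12$-Hölder and $t\mapsto f_l(t,x(t))$ has variation at most $C$. The remaining components of $y$ are bounded by $C_N$.

*Step 2: an admissible disturbance and perturbation.* On $[0,t_2]$ we have $e_w(t)\le R^2h(t)+C_1\varepsilon$, for a constant $C_1$ that depends only on $R$, $h$ and $T$. Set $\tilde w(t)=w(t)$ if $t\le t_2$ and $e_w(t)>C_1\varepsilon$, and set $\tilde w(t)=0$ otherwise. Then $\tilde w$ satisfies (2), and $\|w-\tilde w\|^2\le C_1\varepsilon$ on $[0,t_2]$. Extend $\delta$ to $[0,T]$ by a constant if necessary.

Apply Lemmas 3 and 4, block by block, on $[0,t_2]$. They give a *linear* $\Delta\in\mathbf\Delta$ with

$$
\max_{t\le t_2}|J(l-\Delta v)(t)|\le\mu:=Cm^{-1/2}\|Ev_{\rm LTI}\|+C_N\sqrt\varepsilon , \tag{14}
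$$

where $v_{\rm LTI}$ collects the inputs of the LTI blocks. By Step 1, $\mu\le CN^{-1/2}+C_N\sqrt\varepsilon$.

*Step 3: a true trajectory.* Let $\pi$ now denote projection onto $\{|x|\le\bar x+1\}$. For continuous $\xi$, define

$$
\Phi(\xi)(t)=x(0)+\int_0^tf\big(\tau,\pi\xi,\ \Delta[r(\cdot,\pi\xi,\tilde w,\delta)],\ \tilde w,\delta\big)\,d\tau .
$$

The signal $r(\cdot,\pi\xi,\tilde w,\delta)$ has norm at most $C$. Replacing $\xi$ by $\xi'$ changes it pointwise by at most $C(1+|\tilde w|)|\xi-\xi'|$. Since $\Delta$ is a causal linear contraction, the Cauchy–Schwarz inequality gives

$$
|\Phi(\xi)(t)-\Phi(\xi')(t)|^2\le C\int_0^t(1+|\tilde w|^2)\,|\xi-\xi'|^2 . \tag{15}
$$

Hence a power of $\Phi$ is a contraction on the continuous functions on $[0,T]$, and $\Phi$ has a fixed point $\tilde x$. Up to the first time at which $|\tilde x|=\bar x+1$, it is a trajectory of (1). By Assumption 2, no such time exists. Thus $|\tilde x|\le\bar x$ and $\tilde x(T)\in\mathrm{FRS}$. Moreover $\|\dot{\tilde x}\|\le C$.

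*Step 4: comparison.* For $t\le t_2$,

$$
x(t)-\Phi(x)(t)=\int_0^tf_l(\tau,x)\,(l-\Delta v)\,d\tau+O(\|w-\tilde w\|).
$$

Integrate by parts. By (14) and the variation bound in Step 1, the right side is at most $C\mu$, after enlarging $C_N$. Then (15) and Gronwall's inequality give

$$
\max_{t\le t_2}|x(t)-\tilde x(t)|\le C\mu . \tag{16}
$$

*Step 5: conclusion.* By (16) and the Hölder bound,

$$
|x(t_1)|\le\bar x+CN^{-1/2}+C_N\sqrt\varepsilon .
$$

This is less than $\bar x+1$ when $N\ge N_0$ and $\varepsilon$ is small. If some $\varepsilon$-solution reached $|x|=\bar x+1$, its restriction up to the first such time would contradict this estimate. So Steps 1–4 apply to every $\varepsilon$-solution, and Step 1 verifies the hypothesis of Theorem 2.

Letting $\varepsilon\to0$ and $t_1\to T$ in (16) gives the Hausdorff bound. The bound on $\lim_d\alpha_{N,d}$ follows from Theorem 2, since $q$ is Lipschitz on $\{|x|\le\bar x+1\}$.

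Finally, suppose that $v_{\rm LTI}$ depends only on $(t,x)$. Then $\|\dot v_{\rm LTI}\|\le C$, and

$$
Ev_{\rm LTI}=e^{-mt}v_{\rm LTI}(0)+(s+m)^{-1}\dot v_{\rm LTI}
$$

has norm at most $Cm^{-1/2}$. So (14) holds with $\mu\le C/N+C_N\sqrt\varepsilon$. ∎

**Remark 1.** The IQCs in $\mathcal M_N$ are dynamic $D$-scalings. In linear robust stability analysis, such scalings are conservative for general block structures [20]. Here the number of blocks is unrestricted, because the constraint of each block is kept separately in the state.

## 4 Examples

Both examples have one scalar LTI block and no $w$ or $\delta$.

### 4.1 A system on which every single multiplier fails

**Proposition 2.** For every $\epsilon>0$, there are a horizon $T$ and a two-state system satisfying Assumptions 1 and 2 with the following properties. For $q=x_2^2$, we have $\sup_{\mathrm{FRS}}q\le\epsilon^2$. Yet every solution of (6) has $\alpha\ge1/9$, whatever the filter, valid pair, region $\mathcal X_l$ and storage function.

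*Proof.* Choose $T$ with $e^{-T}\le\min(\epsilon/2,1/4)$. Let $g=g_j$ be the Chebyshev polynomial $\cos(j\arccos(2t/T-1))$. Then $|g_j|\le1$, and weakly in $\mathcal L_2[0,T]$ we have $g_j\to0$ and $g_j^2=(1+g_{2j})/2\to1/2$. Consider

$$
\dot x_1=0,\qquad\dot x_2=-x_2+(x_1g+1-x_1)\,l,\qquad v=x_1+(1-x_1)g,
$$

with $\mathcal X_0=\{0,1\}\times[-1,1]$. All trajectories satisfy $|x_2|\le1+T$.

Let $p(t)=e^{t-T}$. Along a trajectory, $x_2(T)-e^{-T}x_2(0)$ equals $\langle\Delta1,pg\rangle$ or $\langle\Delta g,p\rangle$. Extend the signals by zero outside $[0,T]$. By Plancherel's theorem, $|\langle\Delta a,a'\rangle|\le\frac1{2\pi}\int|\hat a||\hat a'|$.

In both cases one signal is fixed. The other has a Fourier transform that is bounded in $\mathcal L_2$ and in $\mathcal L_\infty$, and that tends to zero pointwise as $j\to\infty$. Use dominated convergence on bounded frequency intervals and Cauchy–Schwarz on the tails. This shows that both inner products tend to zero, uniformly in $\Delta$. So $|x_2(T)|\le\epsilon$ on $\mathrm{FRS}$ for large $j$.

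Now suppose that (6) holds. Let $I(v,l)$ be the left side of (3) at $t=T$, which is a quadratic form. Expanding it gives

$$
\sum_\pm\big[I(1,\pm g)+I(g,\pm1)\big]=\sum_\pm\big[I(1,\pm1)+I(g,\pm g)\big]\ge0,
$$

where the inequality holds because $\Delta=\pm1$ is admissible. So one of the four pairs on the left has $I\ge0$.

Drive the system with the signal $l$ of that pair, from $x_2(0)=0$ and the value of $x_1$ that produces its $v$. Then $|x_2(t)|\le1$, so $x(t)\in\mathcal X_0$ for all $t$. Conditions (6) at $t=0$ force $\mathcal X_0\subseteq\mathcal X_l$. We may therefore integrate the dissipation inequality, which gives $\mathcal V(T)\le-I\le0$. Hence $x_2(T)^2\le\alpha$.

But $|x_2(T)|$ equals $\int_0^Tpg^2$ or $\int_0^Tp$. Both are at least $1/3$ for large $j$. ∎

On the same system, Theorem 3 shows that (7) certifies $\alpha\le2\epsilon^2$ for suitable $N$, $\varrho$ and $d$.

### 4.2 A lower bound for all filters

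Let $\mathcal G$ be the class of scalar systems

$$
\dot x=g(t)\,l,\qquad v=r(t),\qquad x(0)=0,
$$

where $g,r$ are polynomials with $\|r\|\le1$ and $|g(T)|+\int_0^T|\dot g|\le1$. For a filter and a valid family, define

$$
\mathrm{err}(\Psi,\mathcal M)=\sup_{\mathcal G}\,d_H(\mathrm{FRS}^+,\mathrm{FRS}).
$$

**Proposition 3.** The filter $\Psi_N$, which has $2N$ states, satisfies

$$
\mathrm{err}(\Psi_N,\mathcal M_N)\le68\sqrt{T/N}.
$$

Every filter with $n_\psi\ge1$ states and every valid family satisfy

$$
\mathrm{err}(\Psi,\mathcal M)\ge\tfrac1{25}\sqrt{T/n_\psi}.
$$

*Proof.* Integration by parts gives $|\int_0^Tg\rho|\le\max|J\rho|$. The upper bound follows from Lemma 3 as $\varepsilon\to0$, since $24/\sqrt m=24\sqrt{8T/N}$.

For the lower bound, let $\mathcal N\subset\mathcal L_2[0,T/2]$ consist of the signals $a$ for which the filter input $(a,a)$ gives $x_\psi(T/2)=0$. This closed subspace has codimension at most $n_\psi$.

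Suppose that $r|_{[0,T/2]}\in\mathcal N$. Set $l=r$ on the first half of the horizon and $l=-r$ on the second. This pair satisfies every valid IQC at all times. On the first half, it is generated by $\Delta=1$. At $T/2$ the filter state is zero and the accumulated integral is nonnegative. After that, the filter behaves as it does for $\Delta=-1$ with the input $r\mathbf 1_{[T/2,T]}$. Therefore $\langle l,g\rangle\in\mathrm{FRS}^+$.

Divide $[0,T/2]$ into $4n_\psi$ equal intervals. Their indicator functions are orthogonal, so after normalization their squared distances to $\mathcal N$ sum to at most $n_\psi$. One indicator $\chi$ therefore has a projection onto $\mathcal N$ of norm at least $\frac{\sqrt3}2\|\chi\|$. Let $a$ be this projection, scaled to unit norm. Writing $^+$ for delay by $T/2$, take

$$
r=\frac{a+a^+}{\sqrt2},\qquad g=\frac{\chi-\chi^+}4,\qquad l=\frac{a-a^+}{\sqrt2}.
$$

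Then $\langle l,g\rangle\ge\sqrt3\,\|\chi\|/(4\sqrt2)$.

For an LTI contraction $\Delta$, causality gives $\langle\Delta a^+,\chi\rangle=0$, and time invariance gives $\langle\Delta a^+,\chi^+\rangle=\langle\Delta a,\chi\rangle$. Hence

$$
|\langle\Delta r,g\rangle|=\frac{|\langle\Delta a,\chi^+\rangle|}{4\sqrt2}\le\frac{\|\chi\|}{4\sqrt2}.
$$

Since $\|\chi\|^2=T/(8n_\psi)$, the gap is at least $\frac{\sqrt3-1}{16}\sqrt{T/n_\psi}$, which exceeds $\frac1{25}\sqrt{T/n_\psi}$.

It remains to make $r$ and $g$ polynomial. The condition $r|_{[0,T/2]}\in\mathcal N$ defines a closed subspace of finite codimension, so the polynomials that satisfy it are dense in it. The step function $g$, including any final jump to zero, has variation at most one. It is therefore an $\mathcal L_2$ limit of polynomials admissible in $\mathcal G$. Both $\langle l,g\rangle$ and $\sup_\Delta|\langle\Delta r,g\rangle|$ are continuous in $(r,g)\in\mathcal L_2\times\mathcal L_2$, so the strict gap persists. ∎

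The system in the lower bound depends on the filter. Proposition 3 thus shows that $N^{-1/2}$ is optimal among estimates that hold uniformly over inputs $v$ of bounded energy. It does not exclude faster convergence for an individual system.

## 5 Conclusions

Letting the storage function depend on the accumulated IQC integrals turns the sufficient conditions of [1] into a convergent hierarchy of semidefinite programs. Under Assumptions 1 and 2, its bounds approach those of the true reachable set for any structure of norm-bounded LTI and nonlinear blocks, with an explicit rate in the filter order. The price is a larger state, with $O(N^2)$ additional components. We have not bounded the SOS degree needed for a given accuracy, and we report no numerical experiments. Extending Theorem 3 to systems with direct feedthrough from $l$ to $v$ is left open.

## References

[1] H. Yin, A. Packard, M. Arcak and P. Seiler. Reachability analysis using dissipation inequalities for uncertain nonlinear systems. arXiv:1808.02585.

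[2] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42:819–830, 1997.

[3] M. Fetzer, C. W. Scherer and J. Veenman. Invariance with dynamic multipliers. *IEEE Trans. Automat. Control*, 63:1929–1942, 2018.

[4] C. W. Scherer and J. Veenman. Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. arXiv:1803.05804.

[5] T. Holicki and C. W. Scherer. A dynamic S-procedure for dynamic uncertainties. arXiv:2205.05366.

[6] H. Yin, P. Seiler and M. Arcak. Backward reachability using integral quadratic constraints for uncertain nonlinear systems. arXiv:2003.05617.

[7] L. Schwenkel, J. Köhler, M. A. Müller and F. Allgöwer. Robust peak-to-peak gain analysis using integral quadratic constraints. arXiv:2211.09434.

[8] N. Junnarkar, P. Seiler and M. Arcak. Polynomial constraints for robustness analysis of nonlinear systems. arXiv:2604.01198.

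[9] P. Rousse, P.-L. Garoche and D. Henrion. Parabolic set simulation for reachability analysis of linear time-invariant systems with integral quadratic constraint. arXiv:1902.10982.

[10] D. Henrion and M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control*, 59:297–312, 2014.

[11] M. Jones and M. M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828.

[12] S. Prajna and A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. *SIAM J. Control Optim.*, 46, 2007.

[13] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control*, 63, 2018.

[14] D. Henrion, M. Kružík and T. Weisser. Optimal control problems with oscillations, concentrations and discontinuities. *Automatica*, 103, 2019.

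[15] K. Poolla, P. Khargonekar, A. Tikku, J. Krause and K. Nagpal. A time-domain approach to model validation. *IEEE Trans. Automat. Control*, 39, 1994.

[16] G. Dullerud and R. Smith. A continuous-time extension condition. *IEEE Trans. Automat. Control*, 41:738–742, 1996.

[17] J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

[18] E. C. Lance. Some properties of nest algebras. *Proc. London Math. Soc.*, 19, 1969.

[19] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42:969–984, 1993.

[20] A. Packard and J. Doyle. The complex structured singular value. *Automatica*, 29:71–109, 1993.
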